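# Empirical Estimates in Optimization Problems with Heavy Tails and Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a stochastic programming problem is usually estimated from data, and economic data are often both heavy tailed and dependent. We consider problems with a compact feasible set and a continuous objective that is uniformly Lipschitz in an $s$-dimensional random factor. For every identically distributed sample with a finite mean, we bound the expected error of the empirical optimal value by one integral, built from the tail and the strong mixing coefficients. No rate of mixing is required. For every prescribed mixing rate and every integrable tail profile of at least polynomial growth, a suitable sample and objective attain the bound up to a constant.

If moments of order $r>1$ exist and the mixing coefficients are $O(k^{-a})$, the error is $o_P(N^{-\beta})$ for all such problems and samples exactly when $\beta<1/\max\{s,2\}$ and $\beta\le a(r-1)/(r(a+1))$. This improves a theorem of Houda and Kaňková for $s\le2$ and corrects it for $s\ge3$.

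**Keywords:** Stochastic programming, empirical estimates, convergence rate, Wasserstein metric, heavy tails, strong mixing, long-range dependence.

**JEL classification:** C44
**AMS classification:** 90C15, 60F25

## 1. Introduction

An economic decision must often be taken before a random factor is observed, and the distribution of this factor is known only through a time series. Such series contain large values, and the large values tend to arrive in clusters. Both features reduce the accuracy of estimates.

Let $\xi$ be an $s$-dimensional random vector with distribution function $F$ and probability measure $P_F$. Given a nonempty set $X\subset\mathbb R^n$ and a function $g_0$ on $X\times\mathbb R^s$, we wish to find

$$\varphi(F)=\inf\{\mathbb E_F\,g_0(x,\xi)\mid x\in X\}.\tag{1}$$

Observations $\xi^1,\dots,\xi^N$ determine the empirical distribution function $F^N$ and the estimate

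$$\varphi(F^N)=\inf\{\mathbb E_{F^N}\,g_0(x,\xi)\mid x\in X\}.\tag{2}$$

We ask for which $\beta>0$

$$P\{N^\beta|\varphi(F)-\varphi(F^N)|>t\}\xrightarrow[N\to\infty]{}0\qquad\text{for all }t>0.\tag{3}$$

Houda and Kaňková [10] studied this question for independent data with more than two finite moments. Our aim is to answer it for dependent data, and to determine the order of the error itself.

Suppose that $X$ is compact, $g_0$ is continuous and $L$-Lipschitz in the random factor, and every $\xi^i$ has the distribution of $\xi$. We prove that

$$\mathbb E|\varphi(F)-\varphi(F^N)|\le C_sL\int_0^1Q(u)\,w_s\!\left(\frac{Nu}{\tau(u)}\right)\mathrm du .$$

Here $Q$ is the upper quantile function of $\|\xi\|_1$, and $\tau(u)$ is the lag at which the strong mixing coefficient falls to $u$. The function $w_s(N)$ is the convergence rate, in the Wasserstein metric, of $N$ independent uniform points in a cube.

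The integral has a simple meaning. A fraction $u$ of the data may have size $Q(u)$ and may come in runs of length $\tau(u)$, so it supplies only $Nu/\tau(u)$ distinct values. We show that, for tails of polynomial type, data of this kind attain the bound.

## 2. Historical Survey

We begin with the assertion that we improve.

**Claim 1** ([10], Theorem 18). *Let $X$ be compact. Let $g_0$ be uniformly continuous, and Lipschitz in $z$ uniformly in $x$. Let the sample be independent, with absolutely continuous marginal distributions and finite moments of order $r>2$. Then (3) holds for $0<\beta<\frac12-\frac1r$.*

**Remark.** In [10] the range of $\beta$ is described through an auxiliary constant, which we have eliminated. The claim is true for $s\le2$, although its exponent is not optimal. For $s\ge3$ and large $r$ it is false (Section 6.1). The approach of [10] is continued in [12].

The error of (2) is at most $L$ times the Wasserstein distance $W(F,F^N)$, defined in Section 3. For independent samples this distance has been studied since [8] and [1]. Put $d=\max\{s,2\}$.

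**Theorem 2** ([9]). *For an independent sample with finite moments of order $r>1$, $r\ne d/(d-1)$,*
$$\mathbb E\,W(F,F^N)=O\big(N^{-1/d}+N^{-(1-1/r)}\big),$$
*where the first term is multiplied by $\ln N$ if $s=2$.*

Refinements are given in [5]. The paper [9] also treats summable $\rho$-mixing coefficients and certain Markov chains. Under the weaker condition of strong mixing the following is known.

**Theorem 3** ([2], Corollary 4). *Let the observations be identically distributed in $[0,1]^s$. Let the strong mixing coefficients between single observations be summable in the lag. Then $\mathbb E\,W(F,F^N)$ is $O(N^{-1/d})$ for $s\neq2$ and $O(\sqrt{\ln N/N})$ for $s=2$.*

Two further works are close to ours. Dedecker and Merlevède [4] treat heavy tails together with slow mixing for $s=1$, using coefficients weaker than ours. Deb and Mukherjee [3] bound empirical processes of absolutely regular and $\rho$-mixing sequences. They discovered that, for rich classes of functions, the independent rate can survive long-range dependence. Both of their mixing conditions are stronger than strong mixing.

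To our knowledge, the exact rate under strong mixing has not been known for $s\ge2$, either for heavy tails or for nonsummable coefficients. Two usual tools do not give it. Coupling with independent blocks requires absolute regularity, and covariances of single observations cannot yield the right exponent (Section 6.2). Proposition 7 below replaces both tools.

Several ingredients are borrowed. Combining a quantile function with the inverse mixing rate is due to Doukhan, Massart and Rio [7]; see also [14]. Cantor-type sets of indices appear in [13], and the doubling recursion for variances goes back to [11]. We take the decomposition into shells from [9] and the Fourier smoothing from [2].

## 3. Some Definitions and Auxiliary Assertions

Let $\|\cdot\|_1$ be the $\mathcal L_1$ norm in $\mathbb R^s$. Let $\mathcal H$ be the set of functions $h$ that are 1-Lipschitz in this norm and satisfy $h(0)=0$. For distributions with finite means, the Wasserstein metric in its dual form is
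$$W(F,G)=\sup_{h\in\mathcal H}\,(\mathbb E_Fh-\mathbb E_Gh).$$

For two $\sigma$-fields put
$$\alpha(\mathcal A,\mathcal B)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal A,\ B\in\mathcal B\}.$$
The strong mixing coefficients of the sample are $\alpha(0)=1$ and
$$\alpha(k)=\sup_i\alpha\big(\sigma(\xi^j,\,j\le i),\ \sigma(\xi^j,\,j\ge i+k)\big),\qquad k\ge1.$$

We use three assumptions.

**A.1** The set $X$ is compact, $g_0$ is continuous on $X\times\mathbb R^s$, and $|g_0(x,z)-g_0(x,z')|\le L\|z-z'\|_1$ for all $x,z,z'$.

**A.2** Every $\xi^i$ has distribution function $F$. The function $\tau:(0,1]\to\{1,2,\dots,\infty\}$ is nonincreasing, and $\alpha(k)\le u$ whenever $k\ge\tau(u)$.

**A.3** The function $Q:(0,1]\to[0,\infty)$ is nonincreasing and integrable, and $P\{\|\xi\|_1>Q(u)\}\le u$ for all $u$.

Assumption A.2 does not restrict the dependence, since $\tau(u)=\inf\{k\ge1:\alpha(k)\le u\}$ is always admissible. Independence corresponds to $\tau\equiv1$. A function $Q$ as in A.3 exists exactly when $\xi$ has a finite mean.

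For $v\ge0$ define
$$w_s(v)=(1+v)^{-1/d}\quad(s\ne2),\qquad w_2(v)=\Big(\frac{1+\ln(1+v)}{1+v}\Big)^{1/2}.$$
The function $w_s$ is nonincreasing, $v\,w_s(v)$ is nondecreasing, and $w_s(v/b)\le b^{1/d}w_s(v)$ for $b\ge1$. Further, put
$$\nu(u)=\frac{Nu}{\tau(u)},\qquad \Delta_N=\int_0^1Q(u)\,w_s(\nu(u))\,\mathrm du .$$
The function $\nu$ is nondecreasing. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $a_N\asymp b_N$ if $c\le a_N/b_N\le C$.

**Lemma 4.** *Let $F$ and $G$ have finite means.*

1. *Under A.1, $|\varphi(F)-\varphi(G)|\le L\,W(F,G)$.*
2. *For each $F$ there is a problem satisfying A.1, with $X=[0,1]$ and $L=1$, such that $\varphi(F)-\varphi(G)=W(F,G)$ for all $G$. If only distributions on a fixed cube are considered, $g_0$ can be chosen uniformly continuous.*

*Proof.* The first assertion holds because $|\mathbb E_Fg_0(x,\cdot)-\mathbb E_Gg_0(x,\cdot)|\le LW(F,G)$ for each $x$.

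Under locally uniform convergence, $\mathcal H$ is compact, metrizable and convex. It is therefore a continuous image of the Cantor set. Affine interpolation across the gaps gives a continuous map $x\mapsto h_x$ of $[0,1]$ onto $\mathcal H$. The function $g_0(x,z)=h_x(z)-\mathbb E_Fh_x$ is continuous by dominated convergence. It satisfies $\varphi(F)=0$ and $\varphi(G)=-W(F,G)$. In the case of a cube, replace $z$ by its coordinatewise projection onto the cube. ∎

The next inequality is due to Dehling and Philipp [6], with a different constant.

**Lemma 5.** *Let $Y,Z$ be bounded random elements of a separable real Hilbert space. Then*
$$|\mathbb E\langle Y,Z\rangle-\langle\mathbb EY,\mathbb EZ\rangle|\le8\,\alpha(\sigma(Y),\sigma(Z))\,\|Y\|_\infty\|Z\|_\infty .$$

*Proof.* By approximation we may assume that $Y$ and $Z$ are constant on the cells of finite partitions $(A_i)$ and $(B_j)$. Put $m_{ij}=P(A_i\cap B_j)-P(A_i)P(B_j)$. For arbitrary signs $e_i,e'_j$ we have $|\sum m_{ij}e_ie'_j|\le4\alpha(\sigma(Y),\sigma(Z))$. Grothendieck's inequality replaces the signs by vectors of norm at most one, at the cost of a factor smaller than 2. ∎

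**Lemma 6.** *Let $U^M$ and $\bar U^M$ be the empirical distribution functions of two independent samples of $M\ge1$ independent uniform points in $[0,1]^s$. There is $c>0$, depending only on $s$, such that*
$$P\{W(U^M,\bar U^M)\ge c\,w_s(M)\}\ge c .$$

*Proof.* The distance is almost surely positive, so it suffices to consider large $M$. For $s=1$, apply the central limit theorem to the difference of the sample means. For $s=2$, the assertion is the lower bound in the matching theorem of [1].

Let $s\ge3$. The points within distance $cM^{-1/s}$ of the second sample occupy at most a quarter of the cube. With probability at least $1/2$, at least half of the first sample avoids them. Now use the distance to the second sample as a test function. ∎

## 4. Convergence Rate – Analysis

### 4.1. Sums Measured in Two Norms

Covariance estimates control a Hilbert norm, whereas the error that interests us is measured in a much smaller seminorm. We discard blocks of observations whose sums have a large Hilbert norm, and we pay for them only in the seminorm. Repeating this at every doubling of the block length makes the variance grow as it would for independent blocks.

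**Proposition 7.** *Let A.2 hold. Let $H$ be a separable real Hilbert space with a seminorm $|\cdot|_*\le\|\cdot\|_H$. Let $y:\mathbb R^s\to H$ be a Borel map that vanishes outside a set of $P_F$-measure $p$ and satisfies*
$$|y(z)|_*\le\delta,\qquad\|y(z)\|_H^2\le\lambda\delta^2,$$
*where $\delta>0$ and $\lambda\ge1$. Fix $0<\eta\le\frac12$ and put $\psi(x)=\min\{x^{1/2},x^\eta\}$. Then*
$$\mathbb E\Big|\sum_{i=1}^N\big(y(\xi^i)-\mathbb E_Fy\big)\Big|_*\le C\delta N\int_0^p\psi\Big(\frac{\lambda}{1+\nu(v)}\Big)\mathrm dv,$$
*where $C$ depends only on $\eta$.*

*Proof.* Write
$$x(v)=\frac{\lambda}{1+\nu(v)},\qquad I=\int_0^p\psi(x(v))\,\mathrm dv.$$
Put $Y_i=y(\xi^i)-\mathbb E_Fy$ for $1\le i\le N$, and $Y_i=0$ for all other integers. Let $S(G)=\sum_{i\in G}Y_i$ and $S=S(\mathbb Z)$. Since $\mathbb E|S|_*\le2\delta Np$, we may assume that $0<I<p/2$.

*Step 1: the initial block length.* If $\nu(v)<\lambda$, then $\psi(x(v))\ge1/2$. Hence $\nu(p)\ge\lambda$. As $\nu(v)\le Nv$, there is $u\in(0,p]$ with $\nu(u)\ge\lambda>\nu(u/2)$, and it follows that $I\ge u/4$. The integer $q=\lfloor Nu/\lambda\rfloor$ is at least $\tau(u)$. Thus
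$$u\le4I,\qquad\alpha(q)\le u,\qquad\frac{Nu}{2\lambda}\le q\le4NI.\tag{4}$$

Let $V=\sum_{k=0}^{q-1}\min\{\alpha(k),p\}$. The inequality $v<\alpha(k)$ implies $k<\tau(v)$, so
$$V\le qu+\int_u^p\tau(v)\,\mathrm dv.$$
For $v\ge u$ we have $x(v)<1$ and $\lambda/\nu(v)\le2x(v)=2\psi(x(v))^2$. Moreover $v\,\psi(x(v))\le I$, because $\psi(x(\cdot))$ is nonincreasing. Therefore
$$\frac{\lambda V}{N}\le u^2+2\int_u^pv\,\psi(x(v))^2\,\mathrm dv\le18I^2 .$$

By Lemma 5 and the Cauchy–Schwarz inequality,
$$|\mathbb E\langle Y_i,Y_j\rangle|\le\lambda\delta^2\min\{8\alpha(|i-j|),p\}.$$
Consequently every interval $G$ of $q$ integers satisfies
$$\mathbb E\|S(G)\|_H^2\le16q\lambda\delta^2V\le\sigma_0^2:=288\,qN\delta^2I^2.\tag{5}$$

*Step 2: blocks and truncation probabilities.* A block of level 0 is an interval of $q$ integers. A block of level $j+1$ consists of two blocks of level $j$, separated by a gap of $g_j=q2^{\lfloor j/2\rfloor}$ integers. A block of level $j$ has $2^jq$ elements and lies in an interval of length at most
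$$2^j\Big(q+\sum_{i\ge0}g_i2^{-i-1}\Big)=\tfrac52\,2^jq .$$

Let $J\ge0$ be the least integer with $2^Jq\ge NI$. Fix a block $K$ of level $J$, and let $\ell$ be its number of elements. By (4),
$$NI\le\ell\le4NI\le4N.\tag{6}$$

Define
$$\varepsilon_j=2^{\eta j/4}\alpha(g_j)+2^{-j}I\quad(0\le j<J),\qquad\varepsilon_J=I .$$
We claim that
$$\sum_{j<J}\frac{\alpha(g_j)}{\varepsilon_j}\le C,\qquad\sum_{j\le J}\varepsilon_j\le CI.\tag{7}$$

The first sum is bounded by a geometric series. For the second, note that $\alpha(g_j)\le u$, and hence
$$\alpha(g_j)\le\int_0^u\mathbf 1\{g_j<\tau(v)\}\,\mathrm dv.$$
If $j<J$ and $g_j<\tau(v)$, then $2^j\le2(\min\{\tau(v),NI\}/q)^2$. For $v\le u$, relation (4) gives
$$\frac{\min\{\tau(v),NI\}}q\le\frac{2\lambda I}{u}\min\Big\{\frac4{\nu(v)},1\Big\}\le\frac{16I}{u}\,x(v).$$
Also $\int_0^ux(v)^\eta\,\mathrm dv\le u+I\le5I$. Summing over $j$ under the integral and applying the Cauchy–Schwarz inequality, we obtain
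$$\sum_{j<J}2^{\eta j/4}\alpha(g_j)\le C\Big(\frac Iu\Big)^{\eta/2}\int_0^ux(v)^{\eta/2}\,\mathrm dv\le CI\Big(\frac uI\Big)^{(1-\eta)/2}\le CI .$$
This proves (7).

*Step 3: repeated truncation.* Put $b_0=2\delta q$ and
$$\sigma_{j+1}^2=2\sigma_j^2\Big(1+\frac{8\alpha(g_j)}{\varepsilon_j}\Big),\qquad b_{j+1}=2b_j(1+\varepsilon_j),\qquad T_j=\frac{\sigma_j}{\sqrt{\varepsilon_j}} .$$
For a block $G$ of level 0 let $Z_G=S(G)$. For a block $G$ of level $j\le J$ let
$$\tilde Z_G=Z_G\mathbf 1\{\|Z_G\|_H\le T_j\}-\mathbb E\big[Z_G\mathbf 1\{\|Z_G\|_H\le T_j\}\big].$$
If $G$ consists of the two blocks $G'$ and $G''$ of the preceding level, let $Z_G=\tilde Z_{G'}+\tilde Z_{G''}$. All these variables are centred and depend only on the observations with indices in $G$.

We show by induction that, at level $j$,
$$\mathbb E\|Z_G\|_H^2\le\sigma_j^2,\qquad|Z_G|_*\le b_j.\tag{8}$$
For $j=0$ this follows from (5) and $|Y_i|_*\le2\delta$. Suppose that (8) holds at level $j$. The event $E=\{\|Z_G\|_H>T_j\}$ has probability at most $\varepsilon_j$, and
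$$Z_G-\tilde Z_G=Z_G\mathbf 1_E-\mathbb E[Z_G\mathbf 1_E].$$
Hence
$$\mathbb E|Z_G-\tilde Z_G|_*\le2\varepsilon_jb_j,\qquad|\tilde Z_G|_*\le(1+\varepsilon_j)b_j,\qquad\mathbb E\|\tilde Z_G\|_H^2\le\sigma_j^2.\tag{9}$$
For the two halves of a block of level $j+1$, Lemma 5 gives
$$|\mathbb E\langle\tilde Z_{G'},\tilde Z_{G''}\rangle|\le8\alpha(g_j)T_j^2.$$
Together with (9), this yields (8) at level $j+1$.

By (5), (6), (7) and $I\le1$,
$$b_j\le C\delta2^jq,\qquad\sigma_J^2\le C\ell N\delta^2I^2,\qquad T_J\le C\delta\ell.\tag{10}$$
Let $G$ be a block of level $J$. The difference $S(G)-\tilde Z_G$ is the sum of $Z_{G'}-\tilde Z_{G'}$ over its constituent blocks $G'$ of all levels $0,\dots,J$. There are $2^{J-j}$ such blocks of level $j$. Therefore
$$\mathbb E|S(G)-\tilde Z_G|_*\le\sum_{j\le J}2^{J-j}\,2\varepsilon_jb_j\le C\delta\ell I.\tag{11}$$

*Step 4: assembling the sample.* Every integer lies in exactly $\ell$ translates of $K$. Thus
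$$S=\ell^{-1}\sum_{t\in\mathbb Z}S(K+t).$$
Divide the integers $t$ into residue classes modulo $4\ell$. It suffices to bound the expected seminorm of the sum over one class by $C\delta NI$.

Let $G_1,\dots,G_m$ be, in increasing order, the translates from this class that meet $\{1,\dots,N\}$. Consecutive ones are at distance at least $q$, and $m\le CN/\ell$ by (6). Let $M_i$ be the conditional expectation of $\tilde Z_{G_i}$ given the observations in $G_1\cup\dots\cup G_{i-1}$. Apply Lemma 5 to $\tilde Z_{G_i}$ and $M_i/\|M_i\|_H$, with $0/0=0$. This gives
$$\mathbb E\|M_i\|_H\le16\,\alpha(q)T_J\le16uT_J .$$
The variables $\tilde Z_{G_i}-M_i$ are martingale differences with second moments at most $\sigma_J^2$. By (4), (10) and (11),
$$\mathbb E\Big|\sum_{i=1}^mS(G_i)\Big|_*\le Cm\delta\ell I+\sqrt m\,\sigma_J+16muT_J\le C\delta NI .\qquad∎$$

### 4.2. Upper Estimate of the Wasserstein Distance

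**Proposition 8.** *Under A.2 and A.3, $\mathbb E\,W(F,F^N)\le C\Delta_N$, where $C$ depends only on $s$.*

*Proof.* First let $A\subset[-1,1]^s$ be a Borel set with $P_F(A)=p$. We show that
$$\mathbb E\sup_{h\in\mathcal H}\Big|\int_Ah\,\mathrm d(P_{F^N}-P_F)\Big|\le C\int_0^pw_s(\nu(v))\,\mathrm dv.\tag{12}$$

Composing $h$ in each coordinate with $t\mapsto\arcsin(\sin t)$ does not change it on $A$. We may therefore restrict the supremum to $2\pi$-periodic functions $h\in\mathcal H$. These are uniformly bounded. By Parseval's identity, their Fourier coefficients satisfy
$$\sum_{m\in\mathbb Z^s}(1+|m|^2)|\hat h(m)|^2\le C_0^2,$$
where $|m|$ is the Euclidean norm and $C_0$ depends only on $s$.

For $l\ge0$ put
$$\delta_l=2^{-l},\quad\lambda_l=2^{ls}\quad(s\ne2),\qquad\qquad\delta_l=2^{-2^l},\quad\lambda_l=2^l\delta_l^{-2}\quad(s=2).$$
Let $h_l$ be the function with Fourier coefficients $c_{l,m}\hat h(m)$, where
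$$c_{0,m}=e^{-\delta_1^2|m|^2},\qquad c_{l,m}=e^{-\delta_{l+1}^2|m|^2}-e^{-\delta_l^2|m|^2}\quad(l\ge1).$$
The multiplier $e^{-\delta^2|m|^2}$ corresponds to Gaussian smoothing at scale $\delta$, which changes $h$ by at most $C\delta$. Hence $h=\sum_lh_l$ and $\sup|h_l|\le C\delta_l$.

For $l\ge1$ we have
$$0\le c_{l,m}\le\min\{1,\delta_l^2|m|^2\}\,e^{-\delta_{l+1}^2|m|^2}.$$
Use the second entry of the minimum for $s\ne2$ and the first for $s=2$. Comparison with an integral then gives
$$\sum_m\frac{c_{l,m}^2}{1+|m|^2}\le C\lambda_l\delta_l^2 .\tag{13}$$
This inequality also holds for $l=0$.

Let $H$ be the complex space $\ell^2(\mathbb Z^s)$, regarded as a real Hilbert space. Define
$$|y|_*=C_0^{-1}\sup_h\Big|\sum_m(1+|m|^2)^{1/2}\hat h(m)y_m\Big|,\qquad y_l(z)=\mathbf 1_A(z)\Big(\frac{c_{l,m}e^{\mathrm i\langle m,z\rangle}}{(1+|m|^2)^{1/2}}\Big)_m,$$
where $h$ runs over the periodic members of $\mathcal H$. Then $|\cdot|_*\le\|\cdot\|_H$ and $|y_l(z)|_*\le C\delta_l$. By (13), $\|y_l(z)\|_H^2\le C\lambda_l\delta_l^2$.

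Apply Proposition 7 to each $y_l$ with $\eta=1/(2s)$. The left-hand side of (12) is at most
$$C\int_0^p\sum_l\delta_l\,\psi\Big(\frac{\lambda_l}{1+\nu(v)}\Big)\mathrm dv .$$
We estimate the sum, writing $x=1+\nu(v)$.

- For $s=1$, it equals $x^{-1/2}\sum_l2^{-l/2}$.
- For $s\ge3$, the terms with $2^l\le x^{1/s}$ are at most $2^{l(s/2-1)}x^{-1/2}$. The others are at most $2^{-l/2}x^{-1/(2s)}$. Both geometric sums are bounded by $Cx^{-1/s}$.
- For $s=2$, the terms with $2^l\le1+\log_2x$ are at most $2^{l/2}x^{-1/2}$. The others are at most $2^{l/4}2^{-2^l/2}x^{-1/4}\le2^{(l-2^l)/4}x^{-1/2}$. The total is bounded by $C((1+\ln x)/x)^{1/2}$.

This proves (12).

Now let $A_j=\{z:2^{j-1}<\max_i|z_i|\le2^j\}$ and $p_j=P_F(A_j)$ for $j\in\mathbb Z$. Functions in $\mathcal H$ vanish at the origin. Rescaling (12) and summing over $j$, we obtain
$$\mathbb E\,W(F,F^N)\le C\int_0^1\sum_j2^j\mathbf 1\{v<p_j\}\,w_s(\nu(v))\,\mathrm dv .$$
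By A.3, the inequality $v<p_j$ implies $Q(v)>2^{j-1}$. The sum over $j$ is therefore at most $4Q(v)$. ∎

### 4.3. Lower Estimate for Heavy Tails

We say that $Q$ has *at least polynomial growth* if, for some $\Gamma\ge2$,
$$Q(1)>0,\qquad Q(u/\Gamma)\ge2Q(u)\quad\text{for all }u\in(0,1].\tag{14}$$
The Pareto profile $Q(u)=u^{-1/r}$ satisfies (14) with $\Gamma=2^r$.

**Proposition 9.** *Let $\tau:(0,1]\to\{1,2,\dots\}$ be nonincreasing. Let $Q$ be nonincreasing and integrable, and let it satisfy (14). There is a stationary sequence with an absolutely continuous distribution $F$ that satisfies A.2, A.3 and*
$$P\{W(F,F^N)\ge c\Delta_N\}\ge c\qquad\text{for every }N.$$
*The constant $c>0$ depends only on $s$ and $\Gamma$. If $\tau\equiv1$, the sequence is independent.*

*Proof.* For $j\ge0$ put $u_j=\Gamma^{-j}$, $q_j=\tau(u_j)$ and $\rho_j=Q(u_j)$. Put also $\rho_{-1}=\rho_0/2$. For $j\ge-1$ let
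$$B_j=\Big[\frac{3\rho_j}{4s},\frac{\rho_j}s\Big]^s.$$

For every $j\ge0$ and $t\in\mathbb Z$, a *run* of level $j$ starts at time $t$ with probability $u_j/(8q_j)$. It covers the times $t,\dots,t+q_j-1$ and carries a mark uniformly distributed in $B_j$. All these choices are independent.

Almost surely, each time $i$ is covered by finitely many runs. Let $\xi^i$ be the mark of the covering run of highest level, with ties decided by the latest start. If no run covers $i$, let $\xi^i$ be a new independent uniform point of $B_{-1}$. The sequence is stationary, $F$ is absolutely continuous, and the sequence is independent if all $q_j=1$.

*The assumptions.* A given time is covered by a run with $u_j<u$ with probability at most $\sum_{u_j<u}u_j/8\le u/4$. All other values have norm at most $Q(u)$. This gives A.3.

Let $k\ge\tau(u)$. A run covering both $i$ and $i+k$ has $q_j>k$, and hence $u_j<u$. Such a run exists with probability at most $u/4$. After all such runs are deleted, the sequence up to time $i$ is independent of the sequence from time $i+k$ on. Thus $\alpha(k)\le3u/4$, which gives A.2.

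*Separation of the levels.* For a signed measure $\mu$ define the seminorm
$$\|\mu\|_{(j)}=\sup\Big\{\int_{B_j}h\,\mathrm d\mu:\ h\text{ is 1-Lipschitz on }B_j,\ |h|\le\rho_j/8\Big\}.$$
The cube $B_j$ has $\mathcal L_1$ diameter $\rho_j/4$. For two probability measures on $B_j$, the seminorm of their difference is therefore their Wasserstein distance.

For $j<l$, the cubes $B_j$ and $B_l$ are at distance at least $\rho_l/4$. Test functions chosen separately on the cubes thus form a 1-Lipschitz function on their union, which extends to $\mathbb R^s$. Hence
$$W(F,F^N)\ge\sum_{j\ge0}D_j,\qquad D_j=\|P_{F^N}-P_F\|_{(j)} .$$
Put $\nu_j=\nu(u_j)$ and $a_j=u_j\rho_jw_s(\nu_j)$. We show that
$$P\{D_j\ge ca_j\}\ge c\qquad\text{for all }j\ge0.\tag{15}$$

*The case $\nu_j<8$.* With probability
$$\Big(1-\frac{u_j}{8q_j}\Big)^{N+q_j-1}\ge e^{-3},$$
no run of level $j$ meets $\{1,\dots,N\}$. On this event $D_j\ge P_F(B_j)\rho_j/8$. Moreover,
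$$P_F(B_j)\ge(1-e^{-u_j/8})(1-u_j/8)\ge u_j/16.$$
This gives (15).

*The case $\nu_j\ge8$.* Call a run of level $j$ *isolated* if it lies in $\{1,\dots,N\}$ and overlaps no other run of level at least $j$. Let $M$ be the number of isolated runs. There are at least $N/2$ possible starting times. Given a start, the probability of an overlap is at most
$$\sum_{l\ge j}2q_l\,\frac{u_l}{8q_l}\le\frac12 .$$
Hence $\mathbb EM\ge\nu_j/32$. Since $M$ is dominated by a binomial variable with mean $\nu_j/8\ge1$, we have $\mathbb EM^2\le2(\nu_j/8)^2$. The Paley–Zygmund inequality gives
$$P\{M\ge\nu_j/64\}\ge1/128.$$

Condition on everything except the marks of the isolated runs. On $B_j$ we then have $P_{F^N}-P_F=\mu_0+\mu$, where $\mu_0$ is fixed and $\mu$ puts mass $q_j/N$ at each of $M$ independent uniform points. If $\mu'$ is an independent copy of $\mu$, then
$$\|\mu_0+\mu\|_{(j)}+\|\mu_0+\mu'\|_{(j)}\ge\|\mu-\mu'\|_{(j)} .$$
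The two terms on the left have the same distribution. By Lemma 6, with conditional probability at least $c$,
$$D_j\ge c\rho_j\frac{q_j}N\,Mw_s(M).$$
If $M\ge\nu_j/64$, then $Mw_s(M)\ge\nu_jw_s(\nu_j)/64$. Since $q_j\nu_j/N=u_j$, relation (15) follows.

*Summation.* The sum $\sum_ja_j$ is finite because $Q$ is integrable. The variable $\sum_ja_j\mathbf 1\{D_j\ge ca_j\}$ is at most $\sum_ja_j$, and by (15) its mean is at least $c\sum_ja_j$. It therefore exceeds $(c/2)\sum_ja_j$ with probability at least $c/2$. Finally, by monotonicity,
$$\Delta_N\le\sum_{j\ge0}u_jQ(u_{j+1})\,w_s(\nu_{j+1})\le\Gamma\sum_{j\ge0}a_j .\qquad∎$$

## 5. Main Results

**Theorem 10.**

1. *Let A.1, A.2 and A.3 hold. There is a constant $C_s$, depending only on $s$, such that for every $N$*
$$\mathbb E|\varphi(F)-\varphi(F^N)|\le C_sL\int_0^1Q(u)\,w_s\!\left(\frac{Nu}{\tau(u)}\right)\mathrm du=C_sL\Delta_N .$$

2. *Let $\tau$ be any nonincreasing function with values in $\{1,2,\dots\}$. Let $Q$ be any nonincreasing integrable function satisfying (14). There are a stationary sample and a problem with $X=[0,1]$ and $L=1$ that satisfy A.1, A.2, A.3 and*
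$$P\{\varphi(F)-\varphi(F^N)\ge c\Delta_N\}\ge c\qquad\text{for every }N,$$
*where $c>0$ depends only on $s$ and $\Gamma$.*

*Proof.* Combine Lemma 4 with Proposition 8 for the first assertion, and with Proposition 9 for the second. ∎

**Remark.** If $x^N$ solves (2), then $\mathbb E_Fg_0(x^N,\xi)-\varphi(F)\le2LW(F,F^N)$. The upper bound therefore holds, with twice the constant, for the expected loss caused by the empirical decision.

We next evaluate $\Delta_N$ for Pareto-type tails. Recall that $d=\max\{s,2\}$. For $r>1$ and $a>0$ put
$$\kappa=\frac{a}{a+1}\Big(1-\frac1r\Big).$$

**Corollary 11.** *Let A.1 hold and $r>1$. Let the sample be identically distributed, with $P\{\|\xi\|_1>t\}=O(t^{-r})$ and $\alpha(k)=O(k^{-a})$. Then $\mathbb E|\varphi(F)-\varphi(F^N)|$ is at most of order*
$$\begin{cases}N^{-\kappa}&\text{if }\kappa<1/d,\\ w_s(N)\ln N&\text{if }\kappa=1/d,\\ w_s(N)&\text{if }\kappa>1/d.\end{cases}$$
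*Each order is attained by some such sample and problem. For independent samples the same holds with $\kappa=1-1/r$.*

*Proof.* Take $Q(u)=Cu^{-1/r}$ and $\tau(u)=\lceil Cu^{-b}\rceil$ with $b=1/a$. For independent samples take $\tau\equiv1$ and $b=0$. The substitution $v=Nu^{1+b}$ gives
$$\Delta_N\asymp N^{-\kappa}\int_0^Nv^{\kappa-1}w_s(v)\,\mathrm dv,\tag{16}$$
which has the stated order. Conversely, A.2 with $\tau(u)=\lceil u^{-1/a}\rceil$ implies $\alpha(k)\le k^{-a}$. Both parts of Theorem 10 therefore apply. ∎

The following theorem replaces Claim 1.

**Theorem 12.** *Fix $s\ge1$, $r>1$, $a>0$ and $\beta>0$. The following assertions are equivalent.*

1. *Relation (3) holds for every problem satisfying A.1 and every identically distributed sample with*
$$\mathbb E|\xi_i|^r<\infty\quad(i=1,\dots,s),\qquad\alpha(k)=O(k^{-a}).$$

2. *The exponent satisfies*
$$\beta<\frac1{\max\{s,2\}}\qquad\text{and}\qquad\beta\le\frac{a(r-1)}{r(a+1)} .$$

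*For independent samples the same equivalence holds, with the last inequality replaced by $\beta\le1-1/r$.*

*Proof.* Assume the second assertion. If $\beta<\kappa$, then (3) follows from Corollary 11 and Markov's inequality.

Let $\beta=\kappa<1/d$. The moment condition allows us to take $Q(u)=\varepsilon(u)u^{-1/r}$, where $\varepsilon$ is bounded and $\varepsilon(u)\to0$ as $u\to0$. The substitution used in (16) gives
$$N^\kappa\Delta_N\le C\int_0^N\varepsilon\big((v/N)^{1/(1+b)}\big)\,v^{\kappa-1}w_s(v)\,\mathrm dv.$$
The right-hand side tends to zero by dominated convergence, and (3) follows again.

Suppose now that $\beta\ge1/d$ or $\beta>\kappa$. Choose $r'>r$, and let $\kappa'$ be the corresponding value of $\kappa$. If $\beta>\kappa$, choose $r'$ so close to $r$ that $\kappa'<\beta$. Apply the second part of Theorem 10 with $Q(u)=u^{-1/r'}$ and $\tau(u)=\lceil u^{-b}\rceil$. The resulting sample has finite moments of order $r$ and the required mixing rate. By (16),
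$$\Delta_N\ge c\max\{N^{-1/d},N^{-\kappa'}\}\ge cN^{-\beta}.$$
Thus (3) fails. ∎

**Remark.** For $s\le2$, Theorem 12 contains Claim 1. It admits $r\in(1,2]$, dependent data and singular marginal distributions, and it enlarges the range of $\beta$. For instance, with $r=3$ Claim 1 gives $\beta<1/6$ for independent data. Theorem 12 gives every $\beta<1/2$ as soon as $\alpha(k)=O(k^{-3})$. The exponents for independent data are already contained in [9] and [5]; the contribution here is the dependent case.

## 6. Examples

### 6.1. The Dimension Cannot Be Omitted

Let the sample be independent and uniform on $[0,1]^s$, with $s\ge3$. Any $N$ balls of radius $cN^{-1/s}$ cover at most half of the cube. Taking the distance to the sample as a test function gives $W(F,F^N)\ge cN^{-1/s}$ for every realization, as observed in [8].

By Lemma 4 there is a uniformly continuous objective with $\varphi(F)-\varphi(F^N)=W(F,F^N)$. All hypotheses of Claim 1 hold for every $r$, yet (3) fails for $\beta\ge1/s$.

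The difficulty lies in Proposition 5 of [10], which bounds $|\varphi(F)-\varphi(G)|$ by distances between one-dimensional marginals. Let $U$ be uniform on $[0,1]$ and let $g_0(x,z)=|z_1-z_2|$. The vectors $(U,U)$ and $(U,1-U)$ have the same marginals, but their optimal values are $0$ and $1/2$.

### 6.2. Covariances of Single Observations Do Not Suffice

Let the data be bounded and let $\alpha(k)=O(k^{-a})$. With a constant $Q$, Theorem 10 gives the upper bounds of Corollary 11 for $\kappa=a/(a+1)$. In particular, for $s\ge3$ the independent rate $N^{-1/s}$ persists whenever $a>1/(s-1)$. Theorem 3 requires $a>1$.

This gain cannot be obtained from coefficients between single observations. Let $s\ge2$ and $0<a<1$. Fix $N$ and put $M=\lceil N^{a/s}\rceil$. Divide $[0,1]^s$ into $M^s$ equal cubes, halve each cube along the first coordinate, and select one half of each by an independent fair coin. Given the coins, draw $\xi^1,\dots,\xi^N$ independently and uniformly from the union of the selected halves. Let the later groups of $N$ observations be independent copies of this one.

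Each $\xi^i$ is uniform on $[0,1]^s$. The joint distribution of two members of one group differs from the product distribution only where both lie in the same small cube. Hence
$$\alpha(\sigma(\xi^i),\sigma(\xi^j))\le|i-j|^{-a}\qquad\text{for all }i\ne j.$$
On the other hand, the distance to the selected halves is a test function showing that $W(F,F^N)\ge cN^{-a/s}$. The exponent $a/s$ is strictly smaller than the exponent $\min\{1/s,\,a/(a+1)\}$ obtained under strong mixing.

## 7. Conclusion

For objectives that are uniformly Lipschitz in the random factor, the integral $\Delta_N$ bounds the expected error of the empirical optimal value under any dependence. For tail profiles of at least polynomial growth and any rate of strong mixing, it is the exact worst-case order. Under moment conditions and polynomial mixing, this determines the whole range of admissible exponents $\beta$.

The lower estimates concern the worst sample and the worst objective. For unbounded data this objective is continuous, but it need not be uniformly continuous. Objectives with more structure in the decision variable may have faster rates. For profiles that violate (14), such as those of bounded data, we have proved only the upper estimate.

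## References

[1] M. Ajtai, J. Komlós and G. Tusnády: On optimal matchings. *Combinatorica* **4** (1984), 259–264.

[2] S. G. Bobkov and M. Ledoux: A simple Fourier analytic proof of the AKT optimal matching theorem. *Ann. Appl. Probab.* **31** (2021), 2567–2584. Numbering as in arXiv:1909.06193.

[3] N. Deb and D. Mukherjee: Trade-off between dependence and complexity for nonparametric learning – an empirical process approach. Preprint, arXiv:2401.08978, 2024.

[4] J. Dedecker and F. Merlevède: Behavior of the Wasserstein distance between the empirical and the marginal distributions of stationary $\alpha$-dependent sequences. *Bernoulli* **23** (2017), 2083–2127.

[5] J. Dedecker and F. Merlevède: Behavior of the empirical Wasserstein distance in $\mathbb R^d$ under moment conditions. *Electron. J. Probab.* **24** (2019).

[6] H. Dehling and W. Philipp: Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10** (1982), 689–701.

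[7] P. Doukhan, P. Massart and E. Rio: The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30** (1994), 63–82.

[8] R. M. Dudley: The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40** (1969), 40–50.

[9] N. Fournier and A. Guillin: On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* **162** (2015), 707–738.

[10] M. Houda and V. Kaňková: Empirical estimates in economic and financial optimization problems. *Bulletin of the Czech Econometric Society* **19** (2012).

[11] I. A. Ibragimov: A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* **20** (1975), 135–141.

[12] V. Kaňková and M. Houda: Thin and heavy tails in stochastic programming. *Kybernetika* **51** (2015), 3, 433–456.

[13] F. Merlevède, M. Peligrad and E. Rio: Bernstein inequality and moderate deviations under strong mixing conditions. In: *High Dimensional Probability V*, IMS Collections 5, 2009, 273–292.

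[14] E. Rio: *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin 2017.
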